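\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\smodels}{\textsc{smodels}}
\newcommand{\naf}{\mathord{\sim}}
\newcommand{\IF}{\leftarrow}
\newcommand{\hb}[1]{\mathrm{Hb}(#1)}
\newcommand{\hbv}[1]{\mathrm{Hb_v}(#1)}
\newcommand{\hbh}[1]{\mathrm{Hb_h}(#1)}
\newcommand{\vis}[1]{#1_{\mathrm{v}}}
\newcommand{\hid}[1]{#1_{\mathrm{h}}}
\newcommand{\lm}[1]{\mathrm{LM}(#1)}
\newcommand{\sm}[1]{\mathrm{SM}(#1)}
\newcommand{\lfp}[1]{\mathrm{lfp}(#1)}
\newcommand{\comps}[1]{\mathrm{CompS}(#1)}
\newcommand{\T}{\mathrm{T}}
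\newcommand{\eqt}{\mathrm{EQT}}
\newcommand{\trhid}[1]{\mathrm{Hidden}^{\circ}(#1)}
\newcommand{\trlm}[1]{\mathrm{Least}^{\bullet}(#1)}
\newcommand{\unstable}[1]{\mathrm{UnStable}(#1)}
\newcommand{\veq}{\equiv_{\mathrm{v}}}

\title{A Short Correctness Proof for Equivalence Verification\\
of \smodels{} Programs with Enough Visible Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In answer set programming, two encodings of a problem can be compared
by the same solver that runs them. Janhunen and Oikarinen showed how to
do this for \smodels{} programs $P$ and $Q$ that have the same visible
atoms. If $Q$ has \emph{enough visible atoms}, then their translation
$\eqt(P,Q)$ has a stable model exactly when some stable model of $P$
agrees with no stable model of $Q$ on the visible atoms. We give a
short, self-contained proof of this theorem, for the same translation
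and all five kinds of rules. The proof contains a single minimality
argument: any part of a least fixpoint can be recomputed, again as a
least fixpoint, while the rest is held fixed. This elementary fact
accounts both for the hidden atoms of $Q$ and for the layers of the
translation. The proof also describes all stable models of $\eqt(P,Q)$,
whether or not $Q$ has enough visible atoms.
\end{abstract}


\section{Introduction}

Answer set programming represents the solutions of a problem as the
stable models of a logic program \citep{GL88}. An encoding is usually
rewritten many times before it performs well, and successive versions
tend to use different auxiliary atoms. It is therefore natural to
\emph{hide} such atoms and to ask whether two versions have the same
stable models as far as the remaining, \emph{visible} atoms are
concerned \citep{J06}.

\citet{JO07} reduce this question to a search for stable models in the
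language of the \smodels{} system \citep{SNS02}. From programs $P$ and
$Q$ with the same visible atoms they build a program $\eqt(P,Q)$. Their
main theorem (Theorem~5.8 there) assumes that $Q$ has \emph{enough
visible atoms}, i.e., that the hidden part of $Q$ has exactly one stable
model for each interpretation of the visible atoms. It asserts that
$\eqt(P,Q)$ has a stable model if and only if some stable model of $P$
has no visibly identical counterpart among those of $Q$. The original
proof lists the reduct of the translation and determines its least model
piece by piece. A separate lemma, with a case analysis of its own,
relates the stable models of $Q$ to those of its hidden part.

Another route to results of this kind is to decompose the translation
using the splitting set theorem \citep{LT94} or the module theorem
\citep{OJ08}. The verification method was carried over to program
modules by \citet{OJ09}, and \citet[Theorem~8.5]{JOTW09} follow a
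decomposition strategy for a disjunctive analogue. On this route, part
of the work moves into the proof of the decomposition theorem. Moreover,
these theorems do not in general allow $Q$ itself to be divided into its
visible and hidden parts, since the two may depend positively on each
other. The lemma on hidden parts thus remains a separate task.

In this article, we observe that the two tasks are instances of one.
Taking the hidden part of $Q$ and isolating a layer of $\eqt(P,Q)$ both
amount to \emph{freezing} some atoms in the argument of a monotone
operator. A few lines show that a least fixpoint survives freezing. This
gives the lemma on hidden parts at once. It also gives both directions
of the decomposition, because the equations for the layers are
triangular and cannot have a second solution. The fixpoint facts are not
new: the first is a standard ingredient of the theorem of \citet{B84} on
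simultaneous fixpoints, and the layered form is found in
\citet[Section~3.2]{VGD06}. We prove both here. Our contribution is the
reduction of the entire correctness theorem to the first of them.

We proceed as follows. Section~\ref{sec:syntax} fixes the syntax, and
Section~\ref{sec:semantics} presents stable models together with the
freezing lemma. Hidden parts are the subject of
Section~\ref{sec:hidden}. In Section~\ref{sec:translation}, we recall
the translation, state the results, and compare the argument with its
predecessors. Section~\ref{sec:conclusion} concludes. The proofs of the
theorem and of all statements leading to it are collected in
Appendix~\ref{app:proofs}.


\section{Rules and Programs of the \smodels{} System}
\label{sec:syntax}

We use the language of \citet{JO07} without restrictions. Below, $h$ is
an atom, $A$, $B$, and $H\neq\emptyset$ are finite sets of atoms, and
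$\naf B=\{\naf b\mid b\in B\}$, where $\naf$ is default negation.

\begin{definition}
Basic rules, constraint rules, choice rules, weight rules, and compute
statements have the respective forms
\begin{align}
h &\IF A,\naf B \label{eq:basic}\\
h &\IF w\,\{A,\naf B\} \label{eq:constraint}\\
\{H\} &\IF A,\naf B \label{eq:choice}\\
h &\IF w\leq\{A=W_A,\naf B=W_B\} \label{eq:weight}\\
&\mathsf{compute}\,\{A,\naf B\}. \label{eq:compute}
\end{align}
The \emph{bound} $w$ is a natural number, and $W_A$ and $W_B$ attach
natural numbers $w_a$ and $w_{\naf b}$, called \emph{weights}, to the
literals of $A$ and $\naf B$. An \emph{\smodels{} program} $R$ is a
finite set of such expressions over a finite set of atoms $\hb{R}$,
which is partitioned into the visible atoms $\hbv{R}$ and the hidden
atoms $\hbh{R}$.
\end{definition}

To treat all bodies alike, we give weight $1$ to the body literals of
(\ref{eq:basic})--(\ref{eq:choice}), and we give the bound $w=|A|+|B|$
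to (\ref{eq:basic}) and (\ref{eq:choice}). The set of all literals in
the compute statements of $R$ is $\comps{R}$. An \emph{interpretation}
is a set $I\subseteq\hb{R}$. It makes $a$ true if $a\in I$ and $\naf a$
true if $a\notin I$. We write $\vis{I}=I\cap\hbv{R}$ and
$\hid{I}=I\cap\hbh{R}$.


\section{Stable Models and Least Fixpoints}
\label{sec:semantics}

\begin{definition}[\citealp{JO07}]
\label{def:stable}
The \emph{reduct} $R^I$ of a program $R$ with respect to
$I\subseteq\hb{R}$ is formed as follows.
\begin{enumerate}
\item
If $B\cap I=\emptyset$, then a rule (\ref{eq:basic}) contributes
$h\IF A$, and a rule (\ref{eq:choice}) contributes $h\IF A$ for each
$h\in H\cap I$.
\item
A rule (\ref{eq:constraint}) or (\ref{eq:weight}) is kept without its
negative literals, and its bound becomes
$\max(0,w-\sum_{b\in B\setminus I}w_{\naf b})$.
\end{enumerate}
The \emph{least model} $\lm{R^I}$ is the least set of atoms closed under
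these rules. The set $\sm{R}$ of \emph{stable models} consists of those
$I$ for which $I=\lm{R^I}$ and $I\models\comps{R}$.
\end{definition}

We avoid writing reducts down by evaluating positive and negative
literals in different interpretations, as is customary in fixpoint
semantics \citep{DMT00,F02}. Say that a body \emph{holds in $(X,I)$} if
\begin{equation}
\label{eq:holds}
w\;\leq\;\sum_{a\in A\cap X}w_a+\sum_{b\in B\setminus I}w_{\naf b}.
\end{equation}
For $X\subseteq\hb{R}$, let $\T_R^I(X)$ be the set of atoms $h$ for
which $R$ has a rule whose body holds in $(X,I)$ and whose head is
either $h$, or $\{H\}$ with $h\in H\cap I$.

These are exactly the atoms that $R^I$ derives from $X$ in one step.
Indeed, for basic and choice rules, (\ref{eq:holds}) says that
$A\subseteq X$ and $B\cap I=\emptyset$. For constraint and weight rules,
we use
\begin{equation}
\label{eq:max}
\max(0,w-s)\leq t \iff w\leq s+t \qquad (t\geq 0).
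\end{equation}

A monotone operator $F$ on the subsets of a finite set has a least
fixpoint $\lfp{F}$, and $\lfp{F}\subseteq Y$ whenever $F(Y)\subseteq Y$.
This is the finite case of the Knaster--Tarski theorem \citep{T55}: the
chain $\emptyset\subseteq F(\emptyset)\subseteq\cdots$ becomes constant
and stays inside every such $Y$. Weights are non-negative, so $\T_R^I$
is monotone and
\begin{equation}
\label{eq:lm}
\lm{R^I}=\lfp{\T_R^I}.
\end{equation}

\begin{definition}
\label{def:freeze}
Let $F$ be a monotone operator on the subsets of a finite set $U$. For
$S,J\subseteq U$, \emph{freezing} the atoms outside $S$ at their values
in $J$ gives the monotone operator
\[
F[S,J](X)=F\bigl((J\setminus S)\cup X\bigr)\cap S
\qquad (X\subseteq S).
\]
A partition $S_1,\ldots,S_k$ of $U$, with empty parts allowed, is a
\emph{layering} for $F$ if, for each $i$, the set $F(X)\cap S_i$ depends
only on $X\cap(S_1\cup\cdots\cup S_i)$.
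\end{definition}

\begin{lemma}[Freezing; cf.\ \citealp{B84,VGD06}]
\label{lem:freeze}
Let $F$ be a monotone operator on the subsets of a finite set $U$, and
let $J\subseteq U$.
\begin{enumerate}
\item[(i)]
If $J=\lfp{F}$, then $J\cap S=\lfp{F[S,J]}$ for every $S\subseteq U$.
\item[(ii)]
If $S_1,\ldots,S_k$ is a layering for $F$, then $J=\lfp{F}$ if and only
if $J\cap S_i=\lfp{F[S_i,J]}$ for all $i$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. Note that (i) places no
condition on $S$. This is what allows us to apply it to hidden atoms.


\section{Visible Equivalence and Hidden Parts}
\label{sec:hidden}

\begin{definition}[\citealp{J06}]
We write $P\veq Q$, and call $P$ and $Q$ \emph{visibly equivalent}, when
$\hbv{P}=\hbv{Q}$ and some bijection from $\sm{P}$ to $\sm{Q}$ preserves
the visible part of every model.
\end{definition}

To compare stable models in this way, one needs to recover their hidden
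atoms from the visible ones. This is done by partial evaluation.

\begin{definition}[\citealp{JO07}]
\label{def:hidden}
Let $\vis{I}\subseteq\hbv{Q}$. The \emph{hidden part} $\hid{Q}/\vis{I}$
is the program over $\hbh{Q}$ obtained as follows from the rules
(\ref{eq:basic})--(\ref{eq:weight}) of $Q$ that have a hidden head atom.
\begin{enumerate}
\item
Discard each basic or choice rule that has a visible body literal false
in $\vis{I}$.
\item
In each constraint or weight rule, replace $w$ by $\max(0,w-s)$, where
$s$ is the total weight of the visible body literals true in $\vis{I}$.
\item
Erase all visible body literals and all visible head atoms.
\end{enumerate}
The program $Q$ has \emph{enough visible atoms} if
$|\sm{\hid{Q}/\vis{I}}|=1$ for all $\vis{I}\subseteq\hbv{Q}$.
\end{definition}

Let us call $N\subseteq\hb{Q}$ a \emph{candidate} for $Q$ if
$\hid{N}\in\sm{\hid{Q}/\vis{N}}$. Thus $Q$ has enough visible atoms
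precisely when each subset of $\hbv{Q}$ is the visible part of exactly
one candidate. The next lemma expresses that taking the hidden part is a
case of freezing. Its second sentence is Lemma~4.16 of \citet{JO07},
which is reproved in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:hidden}
For any \smodels{} program $Q$, an interpretation $N\subseteq\hb{Q}$ is
a candidate if and only if $\hid{N}=\lfp{\T_Q^N[\hbh{Q},N]}$. In
particular, every stable model of $Q$ is a candidate.
\end{lemma}

\begin{example}
\label{ex:loop}
Let $Q=\{a\IF b.\;\; b\IF a.\}$ with $a$ visible and $b$ hidden. Then
$\hid{Q}/\emptyset$ is empty and $\hid{Q}/\{a\}$ consists of the fact
$b$. The candidates are $\emptyset$ and $\{a,b\}$, so $Q$ has enough
visible atoms. Only the first candidate is stable. Since $a$ and $b$ lie
on a positive cycle, neither the splitting set theorem nor the module
theorem separates them.
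\end{example}


\section{Correctness of the Translation}
\label{sec:translation}

The translation chooses a stable model $M$ of $P$, extends $\vis{M}$ to
a candidate $N$ for $Q$, computes $L=\lm{Q^N}$, and demands that $N$ be
unstable. It uses pairwise distinct new atoms: $c$, $d$, $e$, an atom
$a^\bullet$ for each $a\in\hb{Q}$, and an atom $a^\circ$ for each
$a\in\hbh{Q}$. It is convenient to put
\[
a^\circ=a \quad\text{for } a\in\hbv{Q}.
\]
Both renamings apply to sets elementwise. With this convention,
Definitions~5.1--5.4 of \citet{JO07} read as follows.

\begin{definition}
\label{def:eqt}
For \smodels{} programs $P$ and $Q$ with $\hbv{P}=\hbv{Q}$, let
\[
\eqt(P,Q)=P\cup\trhid{Q}\cup\trlm{Q}\cup\unstable{Q}.
\]
Its atoms are $\hb{P}\cup\hbh{Q}^\circ\cup\hb{Q}^\bullet\cup\{c,d,e\}$,
and the three added parts are given below. Renaming preserves the type,
bound, and weights of a rule.
\begin{enumerate}
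\item
$\trhid{Q}$ consists of the rules of $Q$ that have a hidden head atom,
with visible head atoms erased and every remaining atom $a$ renamed to
$a^\circ$.
\item
$\trlm{Q}$ consists of the rules (\ref{eq:basic}),
(\ref{eq:constraint}), and (\ref{eq:weight}) of $Q$, with $h$, $A$, and
$B$ renamed to $h^\bullet$, $A^\bullet$, and $B^\circ$, and of the basic
rules
\[
h^\bullet\IF A^\bullet\cup\{h^\circ\},\naf B^\circ
\]
for each choice rule (\ref{eq:choice}) of $Q$ and each $h\in H$.
\item
$\unstable{Q}$ consists of
\begin{align*}
&d\IF a^\circ,\naf a^\bullet. \qquad d\IF a^\bullet,\naf a^\circ.
  &&\text{for each } a\in\hb{Q},\\
&c\IF\naf a^\bullet,\naf d.
  &&\text{for each atom } a\in\comps{Q},\\
&c\IF b^\bullet,\naf d.
  &&\text{for each } \naf b\in\comps{Q},\\
&e\IF c. \qquad e\IF d. \qquad \mathsf{compute}\,\{e\}.
\end{align*}
\end{enumerate}
\end{definition}

Every interpretation of $\eqt(P,Q)$ can be written in exactly one way as
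\begin{equation}
\label{eq:parts}
I=M\cup N^\circ\cup L^\bullet\cup D,
\end{equation}
where $M\subseteq\hb{P}$, $N,L\subseteq\hb{Q}$, $\vis{N}=\vis{M}$, and
$D\subseteq\{c,d,e\}$. We first determine which of these interpretations
are stable. For this, $Q$ need not have enough visible atoms.

\begin{proposition}
\label{prop:models}
Let $P$ and $Q$ be \smodels{} programs with the same visible atoms. The
interpretation (\ref{eq:parts}) is a stable model of $\eqt(P,Q)$ if and
only if
\begin{enumerate}
\item[(a)] $M\in\sm{P}$;
\item[(b)] $N$ is a candidate for $Q$ and $N\notin\sm{Q}$; and
\item[(c)] $L=\lm{Q^N}$, and $D$ equals $\{d,e\}$ if $N\neq L$ and
$\{c,e\}$ if $N=L$.
\end{enumerate}
\end{proposition}

\begin{example}
Take $Q$ from Example~\ref{ex:loop}, and let $P$ consist of the choice
rule $\{a\}\IF$. The stable model $\emptyset$ of $P$ extends to a stable
candidate for $Q$ and contributes nothing. The stable model $\{a\}$
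extends to the unstable candidate $N=\{a,b\}$, for which $L=\emptyset$.
Hence $\{a,b^\circ,d,e\}$ is the only stable model of $\eqt(P,Q)$.
\end{example}

A \emph{counter-example} for $(P,Q)$ is a model $M\in\sm{P}$ such that
$\vis{N}\neq\vis{M}$ for all $N\in\sm{Q}$. The first assertion below is
Theorem~5.8 of \citet{JO07}.

\begin{theorem}
\label{thm:main}
Suppose that the \smodels{} programs $P$ and $Q$ have the same visible
atoms and that $Q$ has enough visible atoms. Then
$\sm{\eqt(P,Q)}\neq\emptyset$ if and only if $(P,Q)$ has a
counter-example. In fact, $I\mapsto I\cap\hb{P}$ is a bijection from
$\sm{\eqt(P,Q)}$ onto the set of counter-examples.
\end{theorem}

Proposition~\ref{prop:models} and Theorem~\ref{thm:main} are proved in
Appendix~\ref{app:proofs}. The two programs may share hidden atoms, and
their compute statements may mention hidden atoms. The verification
method of \citet[Corollary~5.9]{JO07} now follows.

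\begin{corollary}
Suppose that the \smodels{} programs $P$ and $Q$ have the same visible
atoms and that each has enough visible atoms. Then $P\veq Q$ if and only
if $\sm{\eqt(P,Q)}=\sm{\eqt(Q,P)}=\emptyset$.
\end{corollary}

\begin{proof}
Stable models are candidates by Lemma~\ref{lem:hidden}, so the map
$M\mapsto\vis{M}$ is injective on $\sm{P}$ and on $\sm{Q}$. Hence
$P\veq Q$ holds exactly when the two images coincide, i.e., when neither
$(P,Q)$ nor $(Q,P)$ has a counter-example. Now apply
Theorem~\ref{thm:main}.
\end{proof}

We also learn what the translation counts when the hidden atoms are
arbitrary.

\begin{corollary}
For all \smodels{} programs $P$ and $Q$ with the same visible atoms,
\[
|\sm{\eqt(P,Q)}|=\sum_{M\in\sm{P}}
\Bigl(|\sm{\hid{Q}/\vis{M}}|
      -|\{N\in\sm{Q}\mid\vis{N}=\vis{M}\}|\Bigr).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:hidden}, the summand counts the unstable candidates
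with visible part $\vis{M}$. By Proposition~\ref{prop:models}, these
correspond one-to-one to the stable models $I$ of $\eqt(P,Q)$ with
$I\cap\hb{P}=M$.
\end{proof}

\subsection{Earlier Proofs Revisited}

The proof by \citet{JO07} identifies a least model four times: once in
their Lemma~4.16 and three times in their Proposition~5.7. Each
identification takes a two-sided argument, and two of them treat weight
rules and choice rules separately on both sides. The proposition rests
on a fourteen-item description of the reduct (their Lemma~5.6), and its
later claims hold only under conditions on the earlier layers. The two
directions of the theorem are then assembled separately.

In Appendix~\ref{app:proofs}, Lemma~\ref{lem:freeze}(i) replaces all
four identifications. We freeze atoms at their values in the
interpretation $I$ being tested, not at their values in the unknown least
model of the reduct. The operator of each layer can therefore be read
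off the rules for every $I$, with no side conditions, and both
directions come together. The only arithmetic needed is (\ref{eq:max}).

A proof through the module theorem also has to identify the meaning of
each layer and to prove the lemma on hidden parts. In addition, it needs
the module theorem itself. \citet{OJ08} obtain that theorem for normal
programs from completion and loop formulas, and transfer it to
\smodels{} programs by a further translation.\footnote{We have not had
access to the full text of \citet{OJ09}. Our comparison concerns the
modular strategy and its prerequisites, not the details of that
article's presentation.} One could instead start from the splitting
theory of \citet{VGD06}, whose stratifiable operators are our operators
with a layering. But the visible and hidden atoms of
Example~\ref{ex:loop} do not form a layering in either order, so the
lemma on hidden parts would again need an argument of its own. The
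saving here comes from the order of the steps. We prove that lemma
first, for arbitrary sets of atoms, and the required decomposition
follows from it by uniqueness.


\section{Conclusion}
\label{sec:conclusion}

For programs with the same visible atoms, the stable models of
$\eqt(P,Q)$ correspond to pairs made of a stable model of $P$ and a
visibly identical, unstable candidate for $Q$. Every stable model of $Q$
is a candidate. Both facts come from freezing a least fixpoint, and
together they yield the theorem of Janhunen and Oikarinen when $Q$ has
enough visible atoms. Two matters lie outside this argument.
\begin{itemize}
\item
The reduct of a disjunctive program need not have a least model, so the
translation of \citet{JOTW09} is not covered.
\item
Lemma~\ref{lem:freeze} supplies the decomposition needed for
$\eqt(P,Q)$. We have not reproved the module theorem or the results on
modular equivalence that build on it.
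\end{itemize}


\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
(i) Put $X=\lfp{F[S,J]}$ and $Y=(J\setminus S)\cup X$. Since $F(J)=J$,
the set $J\cap S$ is a fixpoint of $F[S,J]$, so $X\subseteq J\cap S$.
Thus $Y\subseteq J$ and $F(Y)\subseteq F(J)=J$. We also have
$F(Y)\cap S=F[S,J](X)=X$. Hence $F(Y)\subseteq Y$, which gives
$J\subseteq Y$. So $J=Y$ and $J\cap S=X$.

(ii) The operator $F[S_i,J]$ depends on $J$ only through
$J\cap(S_1\cup\cdots\cup S_{i-1})$. The $k$ equations therefore
determine $J\cap S_1,\ldots,J\cap S_k$ in turn, and have at most one
solution $J$. By (i), $\lfp{F}$ is a solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Let $X\subseteq\hbh{Q}$, and take a rule of $Q$ with a hidden head atom.
In $(\vis{N}\cup X,N)$, its visible body literals are evaluated in
$\vis{N}$ and its hidden ones in $(X,\hid{N})$. By
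Definition~\ref{def:hidden} and (\ref{eq:max}), its body holds in
$(\vis{N}\cup X,N)$ exactly when the rule survives in $\hid{Q}/\vis{N}$
with a body that holds in $(X,\hid{N})$. For a choice rule, the hidden
atoms of $H\cap N$ are those of $\hid{H}\cap\hid{N}$. Therefore
\[
\T_{\hid{Q}/\vis{N}}^{\hid{N}}=\T_Q^N[\hbh{Q},N].
\]
The hidden part has no compute statements, so (\ref{eq:lm}) gives the
first assertion. If $N\in\sm{Q}$, then $N=\lfp{\T_Q^N}$, and
Lemma~\ref{lem:freeze}(i) with $S=\hbh{Q}$ gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
Let $I$ be as in (\ref{eq:parts}), so that for all $a\in\hb{Q}$,
\begin{equation}
\label{eq:read}
a^\circ\in I\iff a\in N
\qquad\text{and}\qquad
a^\bullet\in I\iff a\in L.
\end{equation}
Put $F=\T_{\eqt(P,Q)}^I$, and let $S_1,\ldots,S_6$ be the sets
\[
\hb{P},\quad \hbh{Q}^\circ,\quad \hb{Q}^\bullet,\quad
\{d\},\quad \{c\},\quad \{e\}.
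\]
A rule with a head atom in $S_i$ has its body atoms in
$S_1\cup\cdots\cup S_i$, so these sets form a layering for $F$. Write
$F_i=F[S_i,I]$. By Lemma~\ref{lem:freeze}(ii), $I=\lfp{F}$ is equivalent
to the six equations $I\cap S_i=\lfp{F_i}$. We read them off using
(\ref{eq:lm}) and (\ref{eq:read}).

\smallskip\noindent
\emph{Layer 1.} The rules for $S_1$ are those of $P$, so $F_1=\T_P^M$.
The equation says that $M=\lm{P^M}$.

\smallskip\noindent
\emph{Layer 2.} The rules for $S_2$ are those of $\trhid{Q}$. For
$X\subseteq\hbh{Q}$ and $a\in\hb{Q}$, we have
$a^\circ\in(I\setminus S_2)\cup X^\circ$ exactly when
$a\in\vis{N}\cup X$. Negative literals and choice heads are evaluated in
$I$, and hence according to $N$. So
\[
F_2(X^\circ)=\bigl(\T_Q^N(\vis{N}\cup X)\cap\hbh{Q}\bigr)^\circ,
\]
i.e., $F_2$ is a renamed copy of $\T_Q^N[\hbh{Q},N]$. By
Lemma~\ref{lem:hidden}, the equation says that $N$ is a candidate.

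\smallskip\noindent
\emph{Layer 3.} The rules for $S_3$ are those of $\trlm{Q}$. For
$X\subseteq\hb{Q}$, a body renamed to $A^\bullet,\naf B^\circ$ holds in
$((I\setminus S_3)\cup X^\bullet,I)$ exactly when the original body
holds in $(X,N)$. The extra atom $h^\circ$ in the translation of a
choice rule lies outside $S_3$. It is thus frozen, and it imposes the
condition $h\in N$ that $\T_Q^N$ places on choice heads. So
\[
F_3(X^\bullet)=\T_Q^N(X)^\bullet,
\]
and the equation says that $L=\lm{Q^N}$.

\smallskip\noindent
\emph{Layers 4--6.} None of $d$, $c$, and $e$ occurs in the body of one
of its own rules. These bodies are therefore evaluated in $I$, the
operators are constant, and the equations say that
\begin{align*}
d\in D &\iff N\neq L,\\
c\in D &\iff d\notin D \text{ and } L\not\models\comps{Q},\\
e\in D &\iff c\in D \text{ or } d\in D.
\end{align*}
Equivalently, $D=\{d,e\}$ if $N\neq L$; $D=\{c,e\}$ if $N=L$ and
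$N\not\models\comps{Q}$; and $D=\emptyset$ otherwise. Given
$L=\lm{Q^N}$, the last case is exactly the case $N\in\sm{Q}$.

\smallskip
Finally, $I$ is stable if and only if the six equations hold and $I$
satisfies the compute statements, i.e., $M\models\comps{P}$ and
$e\in D$. Together these conditions are (a)--(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M\subseteq\hb{P}$. As $Q$ has enough visible atoms, exactly one
candidate $N$ has $\vis{N}=\vis{M}$. By Proposition~\ref{prop:models},
$\eqt(P,Q)$ has exactly one stable model $I$ with $I\cap\hb{P}=M$ if
$M\in\sm{P}$ and $N\notin\sm{Q}$, and it has none otherwise. By
Lemma~\ref{lem:hidden}, a stable model of $Q$ with visible part
$\vis{M}$ can only be $N$. So $M\in\sm{P}$ and $N\notin\sm{Q}$ hold
together if and only if $M$ is a counter-example.
\end{proof}


\end{document}
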